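# Sharp Privacy Thresholds for Shuffled Latent Noise Injection in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Noise Injection creates one synthetic record for each real record by adding Gaussian noise in the latent space of a Normalizing Flow. A nearest-neighbor heuristic suggests a noise level $1-w$ of order $n^{-2/d}$ for $n$ records in dimension $d$. The known formal privacy guarantee is uninformative when the noise is this small.

We determine the protection at this scale against an attacker who knows the flow and every real record but one. We assume that the records are i.i.d., the flow is fitted on separate data, and the synthetic rows are shuffled. Let $1-w=\tau n^{-2/d}$. For Gaussian latent records with $d\to\infty$ and $d=o(\log n)$, there are two sharp thresholds. If $\tau<e/4$, the missing record can be reconstructed in polynomial time. If $\tau>e/4$, no attacker can predict any prespecified binary attribute of it asymptotically better than without the release. Membership inference succeeds if $\tau<1$ and is asymptotically impossible if $\tau>1$. The membership threshold $n(1-w)^{d/2}=1$ extends to every diverging dimension.

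For fixed $d\ge3$ and a continuous latent density vanishing at infinity, we locate the reconstruction threshold up to a factor $1+O(\log d/d)$ in the noise level. For $d\le2$, attributes leak at every fixed $\tau$. These are asymptotic guarantees for random data, not worst-case differential privacy.

## 1 Introduction

Synthetic data are most useful when they reproduce the analyses that would have been run on the real data. This favors methods that keep each synthetic record close to a real one, and it raises the question of how close is too close.

Shen and Tian (2025) proposed such a method. Given a trained flow $\hat f$, Latent Noise Injection replaces a record $X_i\in\mathbb R^d$ by
$$\tilde X_i=\hat f\left\{\sqrt w\,\hat f^{-1}(X_i)+\sqrt{1-w}\,\xi_i\right\},\qquad \xi_i\sim N(0,\mathbf I_d).$$
Their efficiency theorem requires $w\to1$, whereas their local privacy parameter grows like $1/(1-w)$. They asked how large $w$ can be while the release still protects its subjects. Comparing the noise with nearest-neighbor distances, they suggested the order $1-w\asymp n^{-2/d}$, and they tuned $w$ against one distance-based attack.

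That comparison leaves out the attacker for whom differential privacy was designed, namely one who knows all other records (see Balle, Cherubin and Hayes, 2022). This attacker can try to pair each known record with its synthetic row and read off the row that remains. If the rows keep their order, this is immediate. We therefore shuffle them, which changes no estimator based on the empirical distribution.

Existing analyses of shuffling do not reach this noise level. The blanket and clone arguments need a common component in the output laws of different records (Balle et al., 2019; Feldman, McMillan and Talwar, 2021; Takagi and Liew, 2026). The Gaussian laws here have none, and two typical ones are almost singular. Shvets (2026) obtains exact constants for heterogeneous data, but with binary inputs and a fixed finite output alphabet.

Work on planted matchings determines when most rows can be linked to their sources (Dai, Cullina and Kiyavash, 2019; Kunisky and Niles-Weed, 2022; Ding et al., 2023). As we will see, linking most rows does not suffice to find the one left over.

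The closest earlier work concerns perturbed lattices. Holroyd and Soo (2013) showed that deleting one point from a Gaussian perturbation of $\mathbb Z^d$ is detectable with certainty when $d\le2$. Peres and Sly (2014) showed that for $d\ge3$ the two laws are mutually absolutely continuous above an unspecified critical variance. We need more than absolute continuity: we need a vanishing advantage, in a finite random sample, down to the exact critical noise.

Under the three assumptions of Section 2.1, our contributions are:

1. a sharp transition from reconstruction to complete attribute protection at $1-w=(e/4)n^{-2/d}$, for approximately Gaussian latent records and $1\ll d\ll\log n$;
2. a sharp membership threshold at $1-w=n^{-2/d}$, for Gaussian latent records and any $d\to\infty$, which knowledge of all other records does not move;
3. a version of the first result for fixed $d\ge3$ and general continuous latent densities, with bounds that meet as $d$ grows, and its failure for $d\le2$.

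Section 2 gives the model and the theorems, and Section 3 discusses their limitations. All proofs are in the Appendix.

## 2 Method

### 2.1 Shuffled Latent Noise Injection

There are $n+1$ records $X_0,\dots,X_n$, of which $X_0$ is the target. We assume throughout:

1. The flow $\hat f$ is a fixed bijection known to the attacker, for example one fitted on independent data.
2. The latent records $Z_i=\hat f^{-1}(X_i)$ are i.i.d. with density $q$.
3. The synthetic rows are released in uniformly random order.

An exact flow gives $q=\phi$, the standard Gaussian density. Applying $\hat f^{-1}$ and dividing by $\sqrt w$ shows that the release is equivalent to the multiset of the points
$$Y_i=Z_i+\sigma\xi_i,\qquad \sigma^2=(1-w)/w .$$
We write $\tau_n=(1-w)n^{2/d}$. All limits are taken as $n\to\infty$.

### 2.2 The Informed Attacker

The attacker observes $\mathcal O=(Z_1,\dots,Z_n,\{Y_0,\dots,Y_n\})$ and knows $q$ and $w$. A *test* is a Borel function with values in $[0,1]$. There is no computational restriction.

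**Definition 1.** The *attribute advantage* is
$$\alpha_n=\sup_{A,T}\left|\operatorname{Cov}\{1_A(Z_0),T(\mathcal O)\}\right|\in[0,1/4],$$
where the supremum is over Borel sets $A$ and tests $T$. We write $\alpha_n(\mathcal U)$ for the same quantity conditional on $Z_0\in\mathcal U$.

Any guess of whether $Z_0\in A$ is correct with probability at most $\max\{P(Z_0\in A),P(Z_0\notin A)\}+2\alpha_n$. This is a form of entropic security (Dodis and Smith, 2005).

**Definition 2.** Let $Z'\sim q$ be a fresh record. The *membership advantage* $\beta_n$ is the total variation distance between the laws of $(Z_0,\mathcal O)$ and $(Z',\mathcal O)$.

Here the attacker also holds an exact candidate record. Every membership score has AUC at most $1/2+\beta_n$. Both advantages are nonincreasing in $\sigma$, since the attacker can add noise to the rows.

### 2.3 Our Contribution

#### 2.3.1 Reconstruction of the Missing Record

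**Theorem 1.** *Assume the following:*

1. *$d\to\infty$ and $d=o(\log n)$;*
2. *$\sup_x|\log\{q(x)/\phi(x)\}|=o(d)$.*

*Then:*

*(a) If $\limsup\tau_n<e/4$, one linear assignment problem yields an estimator with $|\hat Z-Z_0|\le C\sqrt{(1-w)d}$ with probability tending to one, where $C$ depends only on $\limsup\tau_n$. Moreover, $\alpha_n\to1/4$.*

*(b) If $\liminf\tau_n>e/4$, then $\alpha_n\to0$.*

Since $|Z_0|\approx\sqrt d$, the relative error in (a) tends to zero.

The mechanism behind the theorem is a chain of substitutions. The target's row could have come from a nearby known record. That record's own row is then left over, and it could have come from another record, and so on. The effective number of ways to continue from location $x$ is
$$\Lambda(x)=n(8\pi\sigma^2)^{d/2}q(x).\tag{1}$$
At a typical Gaussian point, this is $(4\tau_n/e)^{d/2}e^{o(d)}$. When $\Lambda<1$, plausible chains are short. When $\Lambda$ is large, we show that the leftover row can be moved across the sample without detection.

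Shifting points along a random path and bounding a second moment is the method of Peres and Sly (2014). It uses the unpredictable paths of Benjamini, Pemantle and Peres (1998), and our multiscale drift follows Häggström and Mossel (1998).

We add two ingredients. The first is a step law that attains the constant in (1). The second is a long step at each end of the chain. Seen from either endpoint, the near long step removes the local trace of the chain, while the far one occurs at too uncertain a place to be noticed. This makes the advantage vanish instead of merely staying below its maximum.

**Remark 1.** The proof of (b) allows much more prior knowledge. Suppose the target is drawn, independently of the others, from any density bounded by $e^{O(d)}$ under which $|Z_0|\le(1+o_p(1))\sqrt d$. Any two such priors give laws of $\mathcal O$ at total variation distance $o(1)$. This follows from (8) below.

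#### 2.3.2 Membership Inference

**Theorem 2.** *Assume that $q=\phi$ and that $d\to\infty$ at any rate. Let $N=\min(d,\log n)$ and $\Gamma_n=\log\{n(1-w)^{d/2}\}$.*

*(a) If $\limsup\Gamma_n/N<0$, then $\beta_n\to1$. This is attained by a nearest-neighbor test in the latent space that uses no other real record.*

*(b) If $\liminf\Gamma_n/N>0$, then $\beta_n\to0$.*

When $d=o(\log n)$, the threshold is $\tau=1$. For an attacker who knows no other record, it is the classical soft-covering threshold (Han and Verdú, 1993). The new content is (b), where all $n$ other records are known. Thus the order suggested by Shen and Tian is correct, with constant one, against every attack in this model.

For an exact flow and $1\ll d\ll\log n$, the two theorems give three regimes.

| Noise level | Membership of an exact candidate | Attributes of the missing record |
|---|---|---|
| $\tau<e/4$ | revealed | record reconstructed |
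| $e/4<\tau<1$ | revealed | hidden |
| $\tau>1$ | hidden | hidden |

In the middle regime, the test in (a) links a fraction $1-o(1)$ of the known records to their own rows. The attacker still gains no advantage on any prespecified attribute of the missing record.

#### 2.3.3 Fixed Dimension and the Role of the Flow

**Theorem 3.** *Assume the following:*

1. *$d$ and $q$ are fixed, and $q$ is continuous and vanishes at infinity;*
2. *$\tau_n\to\tau\in(0,\infty)$.*

*Put $\Lambda_\infty=(8\pi\tau)^{d/2}q$. There is an absolute constant $C_0$ such that:*

*(a) If $d\ge3$, then $\alpha_n(\mathcal U)\to0$ for every connected component $\mathcal U$ of $\{\Lambda_\infty>C_0d^6\}$.*

*(b) Let $0<b<1$ and $K=\{\Lambda_\infty\ge b\}$. On the event $Z_0\notin K$, a linear assignment recovers $Z_0$ with error $O_p(\sqrt{1-w})$. If $K$ is the union of two disjoint compact sets, then on the event $Z_0\in K$ it identifies the one containing $Z_0$, with error probability tending to zero.*

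*(c) If $d\le2$, then $\liminf\alpha_n(B)>0$ for every open ball $B$ on which $q>0$.*

The noise levels in (a) and (b) differ by the factor $(C_0d^6)^{2/d}=1+O(\log d/d)$. Part (b) makes precise the concern of Shen and Tian about records in sparse regions. It also shows that a high density near the target is not enough, because a sparse valley between two clusters reveals the target's cluster. An exact flow removes such valleys, since Gaussian superlevel sets are connected.

## 3 Discussion

For an exact flow in growing dimension, a nearest-neighbor test in the latent space has the same membership threshold as the strongest informed attack. When $d=o(\log n)$, protecting the attributes of an unknown record requires only the fraction $e/4\approx0.68$ of that noise variance.

Several limitations remain. First, the guarantees average over the data, and records in sufficiently sparse regions are exposed. Second, we do not account for leakage through a flow trained on the released records. Third, the constants and rates in the proofs are poor, so the theorems do not certify a particular finite dataset. Finally, we do not determine the exact reconstruction threshold for fixed $d$, or for $d$ of order $\log n$.

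## 4 Appendix

### 4.1 Notation and Basic Lemmas

Unless stated otherwise, $c$ and $C$ are absolute positive constants. Let $\varphi_\sigma$ be the $N(0,\sigma^2\mathbf I_d)$ density. The pairs $W_i=(Z_i,Y_i)$ have density $p(x,y)=q(x)\varphi_\sigma(y-x)$.

For a test $T$, let $T_y(W_1,\dots,W_n)$ be its value when $Y_0=y$, and set $\theta(y)=ET_y$. Averaging over permutations of the known records does not change $\theta$, so we take $T_y$ to be symmetric. For every constant $c_T$,
$$|\operatorname{Cov}\{1_A(Z_0),T\}|\le E|\theta(Y_0)-c_T|.\tag{2}$$

For pairs $u_1,\dots,u_j$, define
$$t_y(u_1,\dots,u_j)=ET_y(u_1,\dots,u_j,W_{j+1},\dots,W_n),\qquad \psi_y^{(j)}(u_1,\dots,u_j)=\sum_{B\subset[j]}(-1)^{j-|B|}t_y(u_B).$$
These are the kernels of the Hoeffding decomposition of $T_y$. By orthogonality,
$$\sum_{j=0}^n\binom nj\|\psi_y^{(j)}\|^2_{L^2(p^{\otimes j})}=ET_y^2\le1.\tag{3}$$

**Lemma 1 (Substitution along a chain).** *Take points $y_0,x_1,y_1,\dots,x_M,y_M$ with $M\le n$. Put $u_s^+=(x_s,y_s)$ and $u_s^-=(x_s,y_{s-1})$. Then $|\theta(y_0)-\theta(y_M)|\le S^++S^-$, where*
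$$S^+=\sum_{\empty\ne A\subset[M]}|\psi^{(|A|)}_{y_0}(u_A^+)|,\qquad S^-=\sum_{\empty\ne A\subset[M]}|\psi^{(|A|)}_{y_M}(u_A^-)|.$$

*Proof.* The two configurations have the same known records and the same multiset of rows. Hence $t_{y_0}(u^+_1,\dots,u^+_M)=t_{y_M}(u^-_1,\dots,u^-_M)$. Expand both sides by Möbius inversion. The terms with $A=\emptyset$ are $\theta(y_0)$ and $\theta(y_M)$. ∎

The next lemma is the main step. Write $\theta_B$ for the average of $\theta$ over a ball $B$.

**Lemma 2 (No test can locate the leftover row).** *Let $d\ge3$ and $0<\eta\le1/5$. There are an absolute constant $C_1$ and a constant $M_0(\eta)$ with the following property. Let $M$ be an integer with $M_0(\eta)\le M\le n/2$, and put $\rho=M\sigma\sqrt{2d}$. Suppose that*
$$\Lambda\ge\Lambda_0:=C_1d\,\eta^{-5}e^{16\eta d}\quad\text{on }B(z,25\rho).$$
*Then every test satisfies, for $B=B(z,\rho)$,*
$$\frac1{|B|}\int_B|\theta-\theta_B|\le\eta^{-1}C^d(\log M)^{-d/36}.$$

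*Proof.* Rescale space so that $\sigma^2=1/(2d)$. This preserves $\Lambda$ and gives $\rho=M$.

Let $H$ be the half of the unit ball with nonnegative first coordinate, and let $v=|H|$. Stirling's formula gives $v^2\ge(c/d)(2\pi e/d)^d$. Also $np(x,y)=\Lambda(x)(d/2\pi)^de^{-d|y-x|^2}$. Hence
$$nv^2p(x,y)\ge\frac cd\,\Lambda(x)\,e^{d(1-|y-x|^2)}.\tag{4}$$

**Step 1: The random chain.** Set $r=\sqrt{\log M}/20$, and take $M_0\ge e^{400}$ so that $r\ge1$. Draw the following variables independently:

- $\zeta_t$ uniform on $H$, for $1<t<2M$;
- $\zeta_1$ and $\zeta_{2M}$ uniform on $rH$;
- $V_{j,i}$ uniform on the unit ball, for $j,i\ge0$.

For a fixed vector $b$ with $|b|\le1$, define
$$a_t=(1-2^{-1/4})\sum_{j\ge0}2^{-j/4}V_{j,\lfloor t/2^j\rfloor},\qquad \Delta_t=\zeta_t+\eta(3e_1+a_t+b).$$
Starting from a fixed $y_0$, the steps $\Delta_1,\dots,\Delta_{2M}$ produce $x_1,y_1,\dots,x_M,y_M$.

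Since $|a_t|\le1$, every step increases the first coordinate by at least $\eta$. The inner steps have length at most $1+5\eta\le2$, and the two end steps have length at most $2r$. The total length is at most $8M$. We take $y_0\in B(z,17M)$, so that $\Lambda\ge\Lambda_0$ along the chain.

Any $g$ consecutive indices contain a complete dyadic block of length $2^j>g/4$. The variable $V_{j,i}$ of that block affects no step outside it. Its contribution to the sum of these $g$ steps is uniform on a ball of radius at least $\eta g^{3/4}/18$.

Using either this variable or the last $\zeta_t$, we see that the conditional density of $x_{s+k}$, given the chain up to $y_s$, is at most $v^{-1}\gamma(k)$, where
$$\gamma(k)=\min\{1,\,18/(\eta k^{3/4})\}^d .$$
For $s=0$, the variable $\zeta_1$ improves $\gamma$ to $\gamma_1=\min(\gamma,r^{-d})$. The conditional density of $y_s$, given the preceding points, is at most $v^{-1}$.

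**Step 2: A second moment.** Let $m_j$ be the sum, over $s_1<\dots<s_j$, of the densities of $(u^+_{s_1},\dots,u^+_{s_j})$. It is supported where the first coordinates of the $x$'s increase. By symmetry, that region carries a fraction $1/j!$ of $\|\psi^{(j)}_{y_0}\|^2$.

Two applications of Cauchy–Schwarz, together with (3) and $j!\binom nj\ge(n/2)^j$, give
$$(ES^+)^2\le\sum_{j\ge1}\left(\frac2n\right)^j\int\frac{m_j^2}{p^{\otimes j}}=\sum_{j\ge1}\left(\frac2n\right)^j\sum_{s_1<\dots<s_j}E\,\frac{m_j(u^+_{s_1},\dots,u^+_{s_j})}{\prod_lp(u^+_{s_l})}.$$

Put $k_l=s_l-s_{l-1}$, with $s_0=0$. Suppose another index tuple, with gaps $k_l'$, can produce the same points. Comparing first coordinates gives
$$k_1\le4(k_1'+r)/\eta,\qquad k_l\le4k_l'/\eta\quad(l\ge2).\tag{5}$$
The density of that tuple is at most $v^{-2j}\gamma_1(k_1')\prod_{l\ge2}\gamma(k_l')$.

Every pair $u_s^+$ with $s<M$ has $|y_s-x_s|^2\le1+15\eta$. The last pair has $|y_M-x_M|^2\le4r^2$. With $\kappa=Cde^{15\eta d}/\Lambda_0$, inequality (4) therefore yields
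$$(ES^+)^2\le\sum_{j\ge1}\kappa^j\sum_{k,k'}\gamma_1(k_1')\prod_{l\ge2}\gamma(k_l')\Big[1+e^{4r^2d}\,1\{\textstyle\sum_lk_l=M\}\Big],\tag{6}$$
where the inner sum runs over positive integer vectors satisfying (5).

**Step 3: Summation.** Let $K_0=(36/\eta)^2$, $L=4K_0/\eta^2$ and $\chi(k)=(1+k/L)^{d/20}$. We claim that
$$\Sigma:=\sum_{k\ge1}\frac{4k}\eta\gamma(k)\chi(4k/\eta)\le C\eta^{-5}e^{\eta d},\qquad \Sigma_1:=\sum_{k\ge1}\frac{4(k+r)}\eta\gamma_1(k)\le C\eta^{-5}r^{-d/9}.$$

For $k\le K_0$, we have $\gamma(k)\chi(4k/\eta)\le e^{\eta d}$. For $k>K_0$, this product is at most $\{36/(\eta k^{0.7})\}^d$. The base is less than one, so we may replace the exponent by 3. Since $\sum k^{-1.1}<\infty$, the first bound follows.

For the second, let $k_*=(18r/\eta)^{4/3}\ge r$. Then $\gamma_1(k)\le r^{-d}\min\{1,(k_*/k)^{9/4}\}$, so $\Sigma_1\le C\eta^{-1}k_*^2r^{-d}$. Now use $d-8/3\ge d/9$.

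Choose $C_1$ so that $\kappa\Sigma\le1/2$ and $\kappa\Sigma_1\le r^{-d/9}/2$. The first term in the bracket of (6) then contributes at most $r^{-d/9}$.

For the second term, use $1\{\sum k_l=M\}\le\prod_l\chi(k_l)/\chi(M)$. Each gap with $l\ge2$ contributes at most $\Sigma$. Since $k_1\le8rk_1'/\eta$, the first gap contributes at most $(2r)^{1+d/20}\Sigma\le e^{r^2d}\Sigma$. If also $M_0\ge L^2$, the second term totals at most
$$e^{5r^2d}(L/M)^{d/20}\le M^{-d/80}=e^{-5r^2d}\le r^{-d/9}.$$
Thus $ES^+\le\epsilon:=\sqrt2\,r^{-d/18}$.

The same bound holds for $ES^-$ when $y_M\in B(z,17M)$ is fixed and the chain is built backward. Indeed, all the properties in Step 1 are preserved by reversing the steps and reflecting the first coordinate.

**Step 4: From chains to oscillation.** Let $D_b=\sum_t\Delta_t$, so that $D_b=D_0+2M\eta b$. Apply Lemma 1 and integrate over $y_0$. In the term $S^-$, change variables to $y_M=y_0+D_b$ and enlarge the domain to $B(z,17M)$. This gives
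$$\int_{B(z,9M)}E|\theta(y_0)-\theta(y_0+D_b)|\,dy_0\le2\epsilon\,17^d|B|.$$

For $|h|\le2\eta M$, use this with $b=0$ and with $b=h/(2\eta M)$. Comparing both $\theta(y)$ and $\theta(y+h)$ with $\theta(y-D_0)$, we obtain
$$\int_B|\theta(y+h)-\theta(y)|\,dy\le4\epsilon\,17^d|B|.$$

Any segment in $B$ splits into $\lceil1/\eta\rceil$ equal steps of length at most $2\eta M$. Integrating over its displacement, which lies in $B(0,2M)$, gives
$$|B|^{-2}\iint_{B\times B}|\theta(y)-\theta(y')|\,dy\,dy'\le4\lceil1/\eta\rceil34^d\epsilon .$$
This implies the lemma. ∎

We now describe the attack. Given a set $S$, let $\mathcal I=\{i\ge1:Z_i\in S\}$. Find an injection $\pi:\mathcal I\to\{0,\dots,n\}$ minimizing $\sum_{i\in\mathcal I}|Z_i-Y_{\pi(i)}|^2$. This requires only $\mathcal O$. We call the unassigned rows *leftovers*. The analysis uses the Bhattacharyya bound on alternating paths, which is standard for planted matchings (see Ding et al., 2023).

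**Lemma 3 (Leftovers stay near their sources).** *Suppose that $\Lambda\le e^{-ad}$ on $S$, where $a>0$. There is a bijection $j\mapsto j^*$ from $\{0,\dots,n\}\setminus\mathcal I$ to the leftovers such that, for every $j$ and every $s\ge C_a$,*
$$P\left(j\notin\mathcal I,\ |Y_{j^*}-Z_j|>s\sigma\sqrt d\right)\le e^{-c_asd}.$$
*Consequently, with probability tending to one, all these distances are at most $r_n=C_a'\sigma\sqrt d\,(1+\log n/d)$. The constants depend only on $a$.*

*Proof.* Start at $i_0=j\notin\mathcal I$, and set $i_l=\pi^{-1}(i_{l-1})$ for as long as this is defined. The indices are distinct, and the sequence stops at a leftover $j^*=i_k$. Sequences with different starting points are disjoint, so $j\mapsto j^*$ is a bijection.

It is feasible to reassign $i_1,\dots,i_k$ to their own rows. Optimality of $\pi$ thus implies
$$\prod_{l=1}^k\left\{\frac{\varphi_\sigma(Y_{i_{l-1}}-Z_{i_l})}{\varphi_\sigma(Y_{i_l}-Z_{i_l})}\right\}^{1/2}\ge1 .$$
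Bound the indicator of this event by the product, and sum over the at most $n^k$ index sequences. Since $\sqrt{\varphi_\sigma}=(8\pi\sigma^2)^{d/4}\varphi_{\sqrt2\sigma}$, the probability in the lemma is at most
$$\sum_{k\ge0}e^{-adk}P\left\{|N(0,(4k+1)\mathbf I_d)|>s\sqrt d\right\}\le2^{d/2}e^{ad}\sum_{m\ge1}e^{-d\{am+s^2/(16m)\}} .$$
The inequality $am/2+s^2/(16m)\ge s\sqrt{a/8}$ gives the tail bound. A union bound over $j$ gives the last statement. ∎

### 4.2 Proof of Theorem 1

By assumption 2, events with Gaussian probability $e^{-cd}$ have vanishing probability under $q$. Hence $|Z_0|/\sqrt d\to1$ in probability, and two independent records are asymptotically orthogonal. If $\tau_n$ is bounded, then $w\to1$ and, uniformly in $x$,
$$\Lambda(x)=(4\tau_n)^{d/2}e^{-|x|^2/2+o(d)} .$$

**(a)** Choose $\varepsilon,a>0$ so that, for large $n$, $\Lambda\le e^{-ad}$ on $S=\{|x|\ge(1-\varepsilon)\sqrt d\}$. Since $\log n/d\to\infty$,
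$$r_n/\sqrt d=O\{n^{-1/d}(1+\log n/d)\}\to0 .$$
By Lemma 3, with probability tending to one, the leftover of largest norm is $Y_{0^*}$. Take it as $\hat Z$. The tail bound with $j=0$ gives the stated error.

For a uniformly random halfspace $A$ through the origin, the probability of separating two points is their angle divided by $\pi$. Averaged over $A$, we therefore have $\operatorname{Var}1_A(Z_0)\to1/4$ and $P\{1_A(\hat Z)\ne1_A(Z_0)\}\to0$. Hence $\alpha_n\to1/4$.

**(b)** By monotonicity, assume that $\tau_n=\tau>e/4$ is fixed. Choose small $\varepsilon,\eta>0$ with
$$\log(4\tau)-(1+26\varepsilon)^2>34\eta,$$
and put $B^*=B(0,(1+\varepsilon)\sqrt d)$. For large $n$, Lemma 2 applies to every ball centered in $B^*$ with radius $\rho=M\sigma\sqrt{2d}\le\varepsilon\sqrt d$ and $M\ge M_0(\eta)$. The condition $M\le n/2$ holds because $M=O(n^{1/d})$.

Take any such $M$ with $\rho\ge\varepsilon\sqrt d/2$. Then $M\to\infty$. The bound of Lemma 2 is therefore *negligible*, by which we mean $o(e^{-Kd})$ for every fixed $K$, uniformly over tests.

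Two balls of radius $\rho$ with centers at most $\rho$ apart share a fraction at least $2^{-d}$ of their volume. Their averages of $\theta$ thus differ negligibly. Every point of $B^*$ is reached from the origin in a bounded number of such moves. With $c_T=\theta_{B(0,\rho)}$, it follows that
$$\sup_{z\in B^*}\frac1{|B(z,\rho)|}\int_{B(z,\rho)}|\theta-c_T|\quad\text{is negligible.}\tag{7}$$
The set $B^*$ is covered by $e^{O(d)}$ of these balls, each of volume $e^{O(d)}$. Hence
$$\int_{B^*}|\theta-c_T|\quad\text{is negligible.}\tag{8}$$

The density of $Y_0$ is at most $e^{O(d)}$, and $P(Y_0\in B^*)\to1$. Therefore $\sup_TE|\theta(Y_0)-c_T|\to0$, and (2) completes the proof. ∎

### 4.3 Proof of Theorem 2

Consider a stationary Gaussian Markov chain with marginal $\phi$, independent coordinates, and correlation $\sqrt w$ between consecutive points. Let $\ell_g$ be the density of two points at lag $g$ with respect to $\phi\otimes\phi$. Direct calculation shows that $\log\ell_g$, evaluated at those points, has mean
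$$I_g=-\tfrac d2\log(1-w^g)$$
and variance $dw^g\le\min(d,2I_1)$. The function $g\mapsto I_g$ is convex and decreasing, and $\Gamma_n=\log n-I_1$.

**(a)** Put $G=-\Gamma_n$, which is at least $\delta N$ for some $\delta>0$ and large $n$. Declare a candidate $z$ to be a member if
$$\max_i\log\ell_1(z,\sqrt w\,Y_i)>\log n+G/2 .$$
This is a nearest-neighbor test, because $\log\ell_1(z,y)=I_1+|z|^2/2-|z-\sqrt w\,y|^2/\{2(1-w)\}$.

For a fresh candidate, Markov's inequality bounds the error probability by $2e^{-G/2}$. For a member, Chebyshev's inequality bounds it by $8(N+G)/G^2$. Both bounds tend to zero.

**(b)** By monotonicity, assume that $\Gamma_n=\delta N$ for a fixed $\delta\in(0,1/2]$. Then $dw\le2N$.

Let $\theta^z$ be the function $\theta$ for the test used with candidate $z$. Let $z,y_0,x_1,y_1,\dots,x_J,y_J$ be consecutive points of the Markov chain above. Whenever a point $y_s$ is used as a row, we divide it by $\sqrt w$. Then $(z,y_0)$ and all the pairs $u_s^\pm$ have density $p$.

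We must show that $E\theta^z(y_0)-E\theta^z(Y')\to0$ uniformly over tests, where $Y'$ is a row independent of $z$.

**Step 1: Moving the row away from the candidate.** Suppose that $J^2=o(N)$ and $\log(2J+1)/J\le\delta/10$. Let $\mathcal E$ be the event that $|\log\ell_g-I_g|\le\delta N/10$ for every pair of points in the chain. By Chebyshev's inequality, $P(\mathcal E)\to1$.

Fix $A\subset[J]$ with $|A|=l\ge1$. Given $(z,y_0)$, the density of $u_A^+$ relative to $p^{\otimes l}$ is a product of $l$ factors $\ell_g$. On $\mathcal E$, its logarithm is at most $l(I_1+\delta N/10)$.

Given $(z,y_J)$, the relative density of $u_A^-$ is a product of $l+1$ such factors, divided by $\ell_{2J+1}(z,y_J)$. Their lags satisfy $g_i\ge1$ and $\sum g_i=2J+1-l$. Using convexity twice,
$$\sum_{i=0}^lI_{g_i}-I_{2J+1}\le lI_1+I_{2J+1-2l}-I_{2J+1}\le lI_1+\frac lJ(I_1-I_{2J+1}).$$
Moreover,
$$I_1-I_{2J+1}\le\min\{\log n,\tfrac d2\log(2J+1)\}\le N\log(2J+1).$$
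On $\mathcal E$, the fluctuations add at most $(l+2)\delta N/10$. So both relative densities are at most $n^le^{-l\delta N/2}$ on $\mathcal E$.

For any relative density $R$, Cauchy–Schwarz gives $\int|\psi|R\,1\{R\le K\}\,p^{\otimes l}\le\sqrt K\,\|\psi\|$. By (3), $\|\psi_y^{(l)}\|^2\le(J/n)^l$. Summing over $A$,
$$E[S^\pm1_{\mathcal E}]\le\left(1+\sqrt J\,e^{-\delta N/4}\right)^J-1\to0 .$$
Lemma 1 now gives, uniformly over tests,
$$E|\theta^z(y_0)-\theta^z(y_J)|\to0.\tag{9}$$

By passing to subsequences, it suffices to treat the two cases below.

**Step 2: The case $\liminf d/\log n>0$.** Here $1-w\ge n^{-2/d}$ is bounded away from zero. Take $J=\lfloor N^{1/4}\rfloor$. Then $I_{2J+1}=O(Nw^{2J})\to0$. By Pinsker's inequality, $(z,y_J)$ is within $o(1)$ of $(z,Y')$ in total variation. Together with (9), this proves the claim.

**Step 3: The case $d=o(\log n)$.** Here $\tau_n=e^{2\delta}>e/4$, so the proof of Theorem 1(b) applies to each $\theta^z$. We keep its notation.

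Fix a large integer $M_1$ and take $J=\lfloor M_1^2/3\rfloor$. Given $z$, the row $y_J$ is $N(w^Jz,s^2\mathbf I_d)$ with $s^2\sim(2J+1)\sigma^2$. In particular, $M_1\sigma/2\le s\le M_1\sigma$ for large $n$. Put
$$B_i=B\left(w^Jz,\ 2^iM_1\sigma\sqrt{2d}\right).$$
With probability tending to one, $w^Jz\in B^*$ and $y_J\in B_0$. The conditional density of $y_J$ is at most $5^d/|B_0|$.

Let $B_m$ be the last of these balls with radius at most $\varepsilon\sqrt d$, and use its radius as $\rho$ in (7). Apply Lemma 2 to $B_0,\dots,B_m$. The difference of the averages over $B_i$ and $B_{i+1}$ is at most $2^d$ times the mean oscillation over $B_{i+1}$. Summing these differences and using (7),
$$\frac{5^d}{|B_0|}\int_{B_0}|\theta^z-c_T|\le\eta^{-1}C^d\sum_{i\ge0}\{\log(2^iM_1)\}^{-d/36}+o(1).$$
For $d\ge72$, the sum is at most $C(\log M_1)^{1-d/36}$. The right side therefore tends to zero when $M_1$ is large enough.

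Thus $E|\theta^z(y_J)-c_T|\to0$, where $c_T$ depends on $z$ through the test. By (8), also $E|\theta^z(Y')-c_T|\to0$. Combining these with (9) completes the proof. ∎

### 4.4 Proof of Theorem 3

Here $\Lambda\to\Lambda_\infty$ uniformly.

**(a)** Take $\eta=1/(5d)$ in Lemma 2, so that $\Lambda_0=C_0d^6$ for an absolute constant $C_0$. Around each point of $\mathcal U$, the lemma applies to a sufficiently small ball whose radius stays bounded away from zero, with $M\asymp n^{1/d}$. On that ball, $\theta$ is within $o(1)$ of a constant in $L^1$, uniformly over tests.

The constants of overlapping balls differ by $o(1)$. By connectedness, there is a single $c_T$ such that $\sup_T\int_F|\theta-c_T|\to0$ for every compact $F\subset\mathcal U$.

Given $Z_0\in\mathcal U$, the row $Y_0$ has a bounded density. For a suitable $F$ and large $n$, it lies in $F$ with probability arbitrarily close to one. The conditional form of (2) gives the result.

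**(b)** Apply Lemma 3 with $S=K^c$. Here $r_n\to0$.

If $Z_0\notin K$, its distance from the compact set $K$ exceeds $2r_n$, except on an event of vanishing probability. The leftover farthest from $K$ is then $Y_{0^*}$, and its error is $O_p(\sigma)$. If $K$ is empty, $Y_{0^*}$ is the only leftover.

Now let $K=K'\cup K''$ with disjoint compact parts, and suppose that $Z_0\in K$. Count the leftovers within $r_n$ of $K'$ and subtract the number of known records in $K'$. Except on an event of vanishing probability, the result is $1_{K'}(Z_0)$.

**(c)** We use a linear statistic, as do Holroyd and Soo (2013). Take a smooth nonzero function $0\le g\le1$ with compact support in $B$, and let $A=\{g>0\}$. The attacker computes
$$F=\sum_{i=0}^ng(Y_i)-\sum_{i=1}^n(\varphi_\sigma*g)(Z_i)=g(Y_0)+R_n .$$
The remainder $R_n$ is centered and independent of the target. Its variance is at most $nd\sigma^2\|\nabla g\|_\infty^2$, which is bounded when $d\le2$.

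Fix $t\in(0,1)$ such that $|Ee^{itR_n}|\ge1/2$ for all large $n$. Conditional on $Z_0\in B$,
$$\left|\operatorname{Cov}\{1_A(Z_0),e^{itF}\}\right|\ge\tfrac12\operatorname{Cov}\{1_A(Z_0),\sin(tg(Z_0))\}-o(1).$$
The covariance on the right is a positive constant. So one of the tests $(1+\cos tF)/2$ and $(1+\sin tF)/2$ has advantage bounded away from zero. ∎
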